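# Minimal affine LPV realizations of behaviors beyond the regular case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petreczky, Tóth and Mercère proved that minimal affine LPV realizations of a behavior are characterized by observability and are isomorphic. They assume a convex scheduling set with non-empty interior and, in discrete time, invertible state matrices. We show that in continuous time both conclusions hold for every scheduling set. In discrete time, for scheduling sets with non-empty interior, we obtain three results. First, invertibility can be replaced by a weaker rank condition, span-trimness. Second, on the time axis $\mathbb Z$, minimality is equivalent to observability together with span-trimness, and minimal realizations are isomorphic. Third, on $\mathbb N$ and for arbitrary matrices, equality of behaviors is determined on a horizon quadratic in the dimension, and this order is optimal. Hence minimality is decidable if, in addition, the scheduling set is semialgebraic and the data are rational. On $\mathbb N$, deciding minimality is NP-hard for cubes and undecidable for a finite scheduling set.

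## I. Introduction

A *linear parameter-varying* (LPV) system is a linear system whose coefficients depend on an external *scheduling* signal [2]. Control and identification mostly use state-space representations in which this dependence is static and affine (*LPV-SSAs*). When the initial state is unknown, such a model describes a set of input-output-scheduling trajectories, its *manifest behavior*. We study the smallest LPV-SSAs with a given behavior, in continuous time (CT) and in discrete time (DT).

**Prior work and motivation.** For time-invariant systems on $\mathbb Z$, minimality means observability together with state trimness [3]. The behavioral LPV theory of [2] allows meromorphic and dynamic dependence, so its minimal realizations need not be affine. The theory of [4], and the recent work [5], concern input-output maps, for which the initial state is fixed before the scheduling is chosen. In a behavior, the initial state that explains a trajectory may depend on the whole scheduling signal.

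The closest result is due to Petreczky, Tóth and Mercère [1]. Their *regularity certificate* (RC) requires the scheduling set $\mathbb P$ to be convex with non-empty interior and, in DT, every state matrix $A(\mathbf p)$ to be invertible. By [1, Theorem 2], an LPV-SSA satisfying RC is minimal exactly when it is observable, and minimal realizations of one behavior that satisfy RC are isomorphic.

Their proof uses one scheduling signal that reveals the initial state. Without invertibility such a signal need not exist, even for a finite impulse response model. We use signals that reveal the *final* state instead. This idea goes back to the homing experiments of automata theory [6] and to Sontag's final-state determinability for polynomial systems [7].

**Contribution.** We show that every behavior determines a subsystem of its observable realizations, the *core*, up to a constant isomorphism. We then prove the following.

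- In CT, the theorem of [1] holds for every $\mathbb P$.
- In DT, if $\mathbb P$ has non-empty interior, it holds for all *span-trim* LPV-SSAs. On the time axis $\mathbb Z$, observability and span-trimness characterize minimality with no assumption on the matrices.
- In DT on $\mathbb N$, if $\mathbb P$ has non-empty interior, minimality of an arbitrary LPV-SSA of dimension $n$ is determined by its first $4n^2$ time steps. For rational data and semialgebraic $\mathbb P$, this gives a minimization algorithm.
- In DT on $\mathbb N$, deciding minimality is NP-hard for cubes and undecidable for a set $\mathbb P$ of ten points.

**Outline.** Section II fixes the definitions. Section III states the results, and Section IV proves them.

## II. Preliminaries

We use the setting of [1]. Unless stated otherwise, the time axis is $[0,\infty)$ in CT and $\mathbb N$ in DT, and $\xi$ denotes the derivative or the forward shift, respectively. An LPV-SSA of dimension $n$ is a system

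$$
\Sigma:\qquad \xi x=A(p)x+B(p)u,\qquad y=C(p)x+D(p)u, \tag{1}
$$

with $x(t)\in\mathbb R^n$ and $p(t)\in\mathbb P\subseteq\mathbb R^{n_p}$. Here $A(\mathbf p)=A_0+\sum_{i=1}^{n_p}A_i\mathbf p_i$, and likewise for $B,C,D$.

We choose the scheduling coordinates so that the affine hull of the non-empty set $\mathbb P$ is $\mathbb R^{n_p}$. Each $A_i$ is then a linear combination of values $A(\mathbf p)$, and likewise for $B,C,D$. Systems that are compared share $\mathbb P$ and the input and output spaces. In CT, states are absolutely continuous, and $u,p,y$ are piecewise continuous and taken to be right-continuous.

**Definition 1.** The *behavior* $\mathcal B(\Sigma)$ consists of all $(y,u,p)$ for which (1) has a solution $(x,y,u,p)$. We call $\Sigma$ a *realization* of $\mathcal B(\Sigma)$. It is *minimal* if no LPV-SSA of smaller dimension has the same behavior. Two systems $\Sigma,\hat\Sigma$ are *isomorphic* if some invertible matrix $T$ satisfies

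$$
TA_i=\hat A_iT,\quad TB_i=\hat B_i,\quad C_i=\hat C_iT,\quad D_i=\hat D_i\qquad(0\le i\le n_p).
$$

Every behavior below is the behavior of some LPV-SSA. For each $p$, the set $\mathcal B_p=\{(y,u):(y,u,p)\in\mathcal B\}$ is a vector space. The output from the initial state $x$ is

$$
\mathfrak Y_{\Sigma,x}(u,p)=O_px+\mathfrak Y_{\Sigma,0}(u,p), \tag{2}
$$

where the linear map $O_p$ gives the zero-input response.

**Definition 2.** The system $\Sigma$ is *observable* if $\bigcap_p\ker O_p=0$. It is *span-reachable* if the span $R(\Sigma)$ of the states reachable from zero is $\mathbb R^n$. In DT, it is *span-trim* if

$$
\operatorname{rank}\begin{bmatrix}A_0&\cdots&A_{n_p}&B_0&\cdots&B_{n_p}\end{bmatrix}=n .
$$

A behavior is *controllable* if, given two of its elements and a time $t$, some element agrees with the first on $[0,t]$ and, shifted by some $t'>t$, equals the second.

The unobservable subspace $\bigcap_p\ker O_p$ is the largest subspace of $\bigcap_i\ker C_i$ that all $A_i$ map into itself. Factoring it out gives an observable LPV-SSA $\Sigma^{O}$ with the same behavior [1], [4].

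Call a subspace $W$ *invariant* if $A_iW+\operatorname{Im}B_i\subseteq W$ for all $i$. The smallest invariant subspace is $R(\Sigma)$. For invariant $W$, the restriction $\Sigma|_W$ is an LPV-SSA whose solutions are those of $\Sigma$ that start in $W$. It is observable if $\Sigma$ is.

A *word* $w$ of length $|w|=t$ is the restriction of a scheduling signal to $[0,t)$. We write $wv$ and $wp$ for concatenations. The state transition matrix along $w$ is $A_w$, and $O_w$ maps an initial state to its zero-input response on $[0,|w|)$.

**Problem formulation.** Without assuming RC, we ask:

1. Which part of a realization is determined by its behavior?
2. When do rank conditions characterize minimality, and when is the minimal realization unique?
3. Can minimality be decided in the remaining cases?

## III. Main results

### A. The core of a behavior

**Definition 3.** A word $w$ is *homing* for $\mathcal B$ if every $(y,0,wp)\in\mathcal B$ with $y=0$ on $[0,|w|)$ has $y=0$ at all times.

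For observable $\Sigma$, let $V^\tau$ be the span of the states $x(|w|)$ of all solutions $(x,y,u,wp)$ such that $w$ is homing for $\mathcal B(\Sigma)$ and $|w|\ge\tau$. Put $V(\Sigma)=\bigcap_\tau V^\tau$.

In DT we also use the recursion

$$
X_0=\mathbb R^n,\qquad X_{k+1}=\sum_{i=0}^{n_p}\big(A_iX_k+\operatorname{Im}B_i\big). \tag{3}
$$

**Proposition 1.** *Let $\Sigma$ be observable, of dimension $n$. Then $V(\Sigma)$ is invariant, and the following hold.*

*(a) In CT, $V(\Sigma)=\mathbb R^n$. The same is true in DT if all $A(\mathbf p)$, $\mathbf p\in\mathbb P$, are invertible.*

*(b) In DT, if $\mathbb P$ has non-empty interior, then $V(\Sigma)=X_n=X_{n+1}$. In particular, $V(\Sigma)=\mathbb R^n$ if and only if $\Sigma$ is span-trim.*

The *core* $\Sigma^c$ of an LPV-SSA $\Sigma$ is the restriction of $\Sigma^O$ to $V(\Sigma^O)$. In cases (a) and (b) it is computed by linear algebra, with polynomially many arithmetic operations.

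**Theorem 1.** *In CT and in DT, for every $\mathbb P$, LPV-SSAs with the same behavior have isomorphic cores.*

### B. Minimality

By Theorem 1, the dimension $\nu(\mathcal B)$ of the core and its behavior $\mathcal B^c\subseteq\mathcal B$ depend only on $\mathcal B$. Put

$$
\delta(\mathcal B)=\max_p\dim(\mathcal B_p/\mathcal B^c_p),
$$

and call $\mathcal B$ *recurrent* if $\mathcal B^c=\mathcal B$.

**Theorem 2.** *In CT and in DT, for every $\mathbb P$, each realization of $\mathcal B$ has dimension at least $\nu(\mathcal B)+\delta(\mathcal B)$. If $\mathcal B$ is recurrent, then:*

- *a realization $\Sigma$ is minimal if and only if it is observable and $V(\Sigma)$ is its whole state space;*
- *all minimal realizations are isomorphic;*
- *the core of any realization is a minimal realization.*

The next corollary puts this in checkable form.

**Corollary 1.**

*(a) Let $\mathbb P$ be arbitrary. In CT, $\Sigma$ is minimal if and only if it is observable, and then every minimal realization of $\mathcal B(\Sigma)$ is isomorphic to $\Sigma$. The same holds in DT if all $A(\mathbf p)$ are invertible.*

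*(b) In DT, let $\mathbb P$ have non-empty interior. Then the conclusions of (a) hold for every span-trim $\Sigma$. Moreover, $\mathcal B$ is recurrent if and only if it has a span-trim realization, and this holds if and only if*

$$
\mathcal B_p=\sum_{\mathbf p\in\mathbb P}\xi\,\mathcal B_{\mathbf pp}\qquad\text{for every scheduling signal }p. \tag{4}
$$

*(c) In CT and in DT, for every $\mathbb P$, a realization of a controllable behavior is minimal if and only if it is observable and span-reachable. All its minimal realizations are isomorphic.*

Condition (4) says that every trajectory is a sum of trajectories that have a past. This suggests working on $\mathbb Z$. Let $\mathcal B^{\mathbb Z}(\Sigma)$ be the set of triples $(y,u,p)$ that come from DT solutions on $\mathbb Z$, and define minimal realizations of it as before.

**Theorem 3.** *In DT, let $\mathbb P$ have non-empty interior. An LPV-SSA $\Sigma$ is a minimal realization of $\mathcal B^{\mathbb Z}(\Sigma)$ if and only if it is observable and span-trim. The core $\Sigma^c$ is a minimal realization of $\mathcal B^{\mathbb Z}(\Sigma)$, and every other one is isomorphic to it.*

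### C. Arbitrary behaviors on $\mathbb N$

We return to the time axis $\mathbb N$ and drop recurrence. Let $\mathcal B|_N$ be the restriction of $\mathcal B$ to the times $0,\dots,N-1$.

**Theorem 4.** *(a) In DT, let $\mathbb P$ have non-empty interior. Let $\Sigma,\hat\Sigma$ be arbitrary LPV-SSAs of dimensions $n,\hat n$, and put $N=(n+\hat n+1)^2$. If $\mathcal B(\Sigma)|_N=\mathcal B(\hat\Sigma)|_N$, then $\mathcal B(\Sigma)=\mathcal B(\hat\Sigma)$.*

*(b) The quadratic order is optimal. For every $k\ge2$, there are DT LPV-SSAs over $[0,1]^2$, of dimensions $5k+1$ and $5k$, whose behaviors differ but agree on the first $k^2+k$ time steps.*

**Corollary 2 (Minimization).** *In DT, let $\mathbb P$ have non-empty interior. An LPV-SSA $\Sigma$ of dimension $n$ is minimal if and only if no $\hat\Sigma$ of smaller dimension satisfies $\mathcal B(\hat\Sigma)|_{4n^2}=\mathcal B(\Sigma)|_{4n^2}$.*

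*If, in addition, $\mathbb P$ is semialgebraic and all data are rational, then minimality and equality of behaviors are decidable, and a minimal realization with real algebraic entries can be computed.*

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test covers the general case. Nor can the assumption of non-empty interior be dropped.

**Theorem 5.** *Consider observable DT LPV-SSAs on $\mathbb N$ with integer matrices.*

*(a) For $\mathbb P=[-1,1]^{n_p}$, with $n_p$ part of the input, deciding minimality is NP-hard.*

*(b) For $\mathbb P=\{0,e_1,\dots,e_9\}\subset\mathbb R^9$, minimality is undecidable in dimension $5$ with one output. Equality of behaviors over this set is also undecidable.*

### D. Relationship with the prior results

Corollary 1 contains Theorem 2 of [1] and the first assertion of Theorem 3 of [1]. The proof in [1] compares two realizations that both satisfy RC. Here the competing realization is arbitrary. Span-trimness is much weaker than invertibility on $\mathbb P$: it holds if a single $A(\mathbf p)$ is invertible, and also if $\Sigma$ is span-reachable. For $n_p=0$, Theorem 3 is the classical criterion of [3].

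**Example 1.** Let $\mathbb P=[0,1]$, $\xi x=(1,p)^\top u$ and $y=x_1+px_2$. This DT system is observable and span-trim, so it is the unique minimal realization of its behavior up to isomorphism. Yet $A=0$, and every $O_p$ has rank one, so no scheduling signal reveals the initial state.

**Example 2.** Both hypotheses of Corollary 1(b) matter.

On $\mathbb P=[0,1]$, the systems $\xi x=0$, $y=(1+\theta p)x$, with $\theta\ge0$, are not span-trim. They share one behavior: $y(0)$ is free, and $y$ vanishes afterwards.

On $\mathbb P=\{0,1\}$, the systems $\xi x=\theta(1-p)x$, $y=px$, with $\theta\ne0$, are span-trim. They also share one behavior: $y$ is free at the first time when $p=1$, and vanishes at all other times.

In each family the systems are minimal and pairwise non-isomorphic.

## IV. Proofs of the results

### A. Auxiliary results: homing words

Lemmas 1 and 2 are linear versions of the final-state results of [7]. We prove them in the form needed.

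**Lemma 1.** *Let $\Sigma$ be observable. A word $w$ is homing if and only if $\ker O_w\subseteq\ker A_w$. Every word that maximizes $\operatorname{rank}O_w$ among all words is homing, and so is every extension $wv$ of a homing word. In particular, arbitrarily long homing words exist.*

*Proof.* Let $x\in\ker O_w$. Then $O_{wp}x=0$ for all $p$ exactly when $A_wx$ is unobservable, that is, when $A_wx=0$. This proves the equivalence.

Always $\ker O_{wv}\subseteq\ker O_w$. If $w$ maximizes the rank, equality holds for every $v$, so $w$ is homing. The claim on extensions follows from Definition 3. ∎

In DT, suppose that $\mathbb P$ has non-empty interior. Call a subset of $\mathbb P^k$ *generic* if it contains $\{w\in\mathbb P^k:f(w)\neq0\}$ for some nonzero polynomial $f$. We use three standard facts.

- Finite intersections of generic sets are generic and non-empty.
- A polynomial that vanishes on a generic set is zero.
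- A polynomial matrix attains its maximal rank on a generic set, and this is its rank over the field of rational functions.

**Lemma 2.** *In DT, let $\mathbb P$ have non-empty interior, and let $\Sigma$ be observable, of dimension $n$. For $k\ge n$, the homing words of length $k$ form a generic set.*

*Proof.* Treat $p(0),p(1),\dots$ as indeterminates, and put $M_j=C(p(j))A(p(j-1))\cdots A(p(0))$. The maximal rank $r_k$ of $O_w$ on $\mathbb P^k$ is the dimension, over the rational functions, of the span of the rows of $M_0,\dots,M_{k-1}$.

Suppose that $r_{k+1}=r_k$. Then the rows of $M_k$ are rational combinations of those of $M_0,\dots,M_{k-1}$. In this identity replace each $p(j)$ by $p(j+1)$, and then multiply on the right by $A(p(0))$. This expresses the rows of $M_{k+1}$ through those of $M_1,\dots,M_k$, so $r_{k+2}=r_{k+1}$.

Since $0=r_0\le r_1\le\dots\le n$, we get $r_k=r_n$ for all $k\ge n$. A generic word of such a length therefore maximizes $\operatorname{rank}O_w$ among all words, and Lemma 1 applies. ∎

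*Proof of Proposition 1.* In case (a), every $A_w$ is invertible. Since arbitrarily long homing words exist, $V^\tau=\mathbb R^n$ for all $\tau$.

It remains to treat DT. By Lemma 1, if $x$ is one of the states generating $V^\tau$, then so is $A(\mathbf p)x+B(\mathbf p)\mathbf u$ for all $\mathbf p$ and $\mathbf u$. Zero is one of these generators. Hence each $V^\tau$ is invariant, and so is $V(\Sigma)$.

For (b), induction shows that $X_k$ is the span of the states $x(k)$ of all solutions. The sequence (3) decreases and is constant after its first repetition, hence from $k=n$ on. Thus $V^\tau\subseteq X_n$ for $\tau\ge n$.

Conversely, let $\tau\ge n$, and let a linear functional $\ell$ vanish on $V^\tau$. For a fixed initial state and input, $\ell(x(\tau))$ is a polynomial in $w\in\mathbb P^\tau$. By Lemma 2 it vanishes on a generic set, hence identically. So $\ell$ vanishes on $X_\tau=X_n$, and $V^\tau=X_n$.

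Finally, $X_n=\mathbb R^n$ if and only if $X_1=\mathbb R^n$, which is span-trimness. ∎

### B. The core: proof of Theorem 1

We may assume that $\Sigma$ and $\hat\Sigma$ are observable. They have the same behavior, hence the same homing words. Put

$$
G=\{(x,\hat x):\mathfrak Y_{\Sigma,x}=\mathfrak Y_{\hat\Sigma,\hat x}\}.
$$

*Claim.* Let $w$ be homing and $t=|w|$. If $(x,y,u,wp)$ and $(\hat x,y,u,wp)$ are solutions of $\Sigma$ and $\hat\Sigma$, then $(x(t),\hat x(t))\in G$.

Take any $(u',p')$. Keep the solution of $\Sigma$ on $[0,t)$, and continue it from $x(t)$ with $(u',p')$. The resulting element of the behavior is generated by some state trajectory $\hat x'$ of $\hat\Sigma$. On $[0,t)$, the trajectories $\hat x'$ and $\hat x$ have the same input, scheduling and output. By Lemma 1,

$$
\hat x'(0)-\hat x(0)\in\ker\hat O_w\subseteq\ker\hat A_w,
$$

so $\hat x'(t)=\hat x(t)$. Comparing outputs from time $t$ on gives $\mathfrak Y_{\Sigma,x(t)}(u',p')=\mathfrak Y_{\hat\Sigma,\hat x(t)}(u',p')$. This proves the claim.

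Applied to zero solutions, the claim gives $(0,0)\in G$. By (2), $G$ is therefore the linear space of pairs with $O_px=\hat O_p\hat x$ for all $p$. Both systems are observable, so $G$ is the graph of an injective linear map $T$ defined on a subspace.

Every solution of either system is matched by a solution of the other with the same $(y,u,p)$. By the claim, $T$ maps the generators of $V^\tau$ onto those of $\hat V^\tau$. Hence $T$ maps $V(\Sigma)$ bijectively onto $V(\hat\Sigma)$.

Now start the two systems at $x\in V(\Sigma)$ and $Tx$, with constant input $\mathbf u$ and constant scheduling $\mathbf p$. The outputs at time zero agree:

$$
C(\mathbf p)x+D(\mathbf p)\mathbf u=\hat C(\mathbf p)Tx+\hat D(\mathbf p)\mathbf u .
$$

The pair of states stays in $G$, since the outputs agree under every continuation of the signals. Take one step in DT, or the right derivative at zero in CT. This gives

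$$
T\big(A(\mathbf p)x+B(\mathbf p)\mathbf u\big)=\hat A(\mathbf p)Tx+\hat B(\mathbf p)\mathbf u .
$$

These identities hold for all $x\in V(\Sigma)$, all $\mathbf u$ and all $\mathbf p\in\mathbb P$. Thus $T$ is an isomorphism of the cores. ∎

### C. Minimality results: proof of Theorems 2 and 3

*Proof of Theorem 2.* For the lower bound we may assume that the realization $\Sigma$ is observable. Fix $p$, and consider the linear map

$$
\mathbb R^n\to\mathcal B_p/\mathcal B_p^c,\qquad x\mapsto(O_px,0)+\mathcal B^c_p .
$$

It is onto by (2), because the trajectories from the zero state lie in $\mathcal B^c_p$. It vanishes on $V(\Sigma)$. Hence $n-\nu(\mathcal B)\ge\delta(\mathcal B)$.

If $\mathcal B$ is recurrent, the core of any realization realizes $\mathcal B$ and has dimension $\nu(\mathcal B)$. So a realization is minimal exactly when it has the same dimension as its core. This means that it is observable and $V(\Sigma)$ is its whole state space. Such realizations coincide with their cores, so they are isomorphic by Theorem 1. ∎

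*Proof of Corollary 1.* A minimal system is observable, since otherwise $\Sigma^O$ is smaller. Under the hypotheses on $\Sigma$ in (a) or (b), an observable $\Sigma$ is its own core by Proposition 1. Its behavior is then recurrent, and Theorem 2 applies. This proves (a) and the first assertion of (b).

We turn to the equivalences in (b). A minimal realization of a recurrent behavior is span-trim, by Theorem 2 and Proposition 1.

For any realization, the right side of (4) consists of the trajectories generated from initial states in $X_1$. So a span-trim realization gives (4).

Finally, assume (4), and take an observable realization of dimension $n$. Iterating (4) gives $\mathcal B_p=\sum_{|w|=n}\xi^n\mathcal B_{wp}$. All these trajectories are generated from $X_n=V(\Sigma)$, so $\mathcal B$ is recurrent.

For (c), let $\Sigma$ be an observable realization, and let $w$ be homing. By controllability, any element of $\mathcal B$ is the tail, from some time after $|w|$, of an element that begins with scheduling $w$, zero input and zero output. By Lemma 1, the state of this longer element is zero at time $|w|$, and so lies in $R(\Sigma)$ afterwards. Thus $\Sigma|_{R(\Sigma)}$ realizes $\mathcal B$.

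Since $V(\Sigma)$ is invariant, it contains $R(\Sigma)$, so $\mathcal B$ is recurrent. Theorem 2 gives $\dim R(\Sigma)\ge\nu(\mathcal B)$, and hence $R(\Sigma)=V(\Sigma)$. The assertions now follow from Theorem 2. ∎

*Proof of Theorem 3.*

*Step 1: $\mathcal B^{\mathbb Z}(\Sigma)=\mathcal B^{\mathbb Z}(\Sigma^O)=\mathcal B^{\mathbb Z}(\Sigma^c)$.* Solutions of $\Sigma$ project to solutions of $\Sigma^O$. Conversely, fix a solution of $\Sigma^O$ on $\mathbb Z$. For $s\le t$, let $S_{s,t}$ be the set of states at time $t$ of its lifts to solutions of $\Sigma$ on $[s,\infty)$.

These sets are non-empty affine subspaces that decrease as $s\to-\infty$. They are therefore eventually equal to some $S_t$. The transition at time $t-1$ maps $S_{t-1}$ onto $S_t$. Start in $S_0$, run forward, and choose preimages backward. This gives a lift on $\mathbb Z$ and proves the first equality.

For the second, every state of a solution of $\Sigma^O$ on $\mathbb Z$ lies in all the spaces (3) of $\Sigma^O$, hence in $V(\Sigma^O)$.

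*Step 2: for observable $\Sigma$, the span $W$ of the states $x(0)$ of solutions on $\mathbb Z$ equals $V(\Sigma)$.* We have just seen that $W\subseteq V(\Sigma)$. Also $R(\Sigma)\subseteq W$, by extending solutions by zero into the past.

The maximal rank of $A_w$ on $\mathbb P^k$ is non-increasing in $k$. Fix $k>n$ so large that this rank has reached its limit $\rho$. Let $E$ be the set of $w\in\mathbb P^k$ such that $\operatorname{rank}A_wA_{w'}=\rho$ for some $w'\in\mathbb P^k$. The maximal rank on $\mathbb P^{2k}$ is $\rho$, so $E$ is generic.

For $w\in E$, the suitable words $w'$ also form a generic set. One of them therefore lies in $E$, and it satisfies $\operatorname{Im}A_w=A_w\operatorname{Im}A_{w'}$. Repeating this choice gives every point of $\operatorname{Im}A_w$ an infinite past with zero input.

Thus $\operatorname{Im}A_w\subseteq W$ for generic $w$, and hence for all $w\in\mathbb P^k$. Every state at time $k$ lies in some $\operatorname{Im}A_w+R(\Sigma)$. Therefore $V(\Sigma)=X_k\subseteq W$.

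*Step 3.* Fix a scheduling signal $p$ on $\mathbb N$. Take all elements of $\mathcal B^{\mathbb Z}(\Sigma)$ whose scheduling extends $p$, and restrict their components $(y,u)$ to $\mathbb N$. Any past can be continued with any input and scheduling. So, by Steps 1 and 2, these restrictions span $\mathcal B(\Sigma^c)_p$.

Consequently, two realizations of the same behavior on $\mathbb Z$ have cores with the same behavior on $\mathbb N$. These cores are observable, and they are span-trim because $X_{n+1}=X_n$. By Corollary 1(b) they are isomorphic.

By Step 1, this common core realizes the behavior on $\mathbb Z$. Every realization has at least its dimension. Equality holds exactly when the realization is its own core, that is, when it is observable and span-trim. ∎

### D. The finite horizon: proof of Theorem 4

The rank of $O_w$ may still grow very late along a special scheduling signal, so Lemma 2 alone does not suffice. The next lemma shows that whatever one signal reveals is also revealed by some short word.

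**Lemma 3.** *In DT, let $\mathbb P$ have non-empty interior, and let $\Sigma$ have dimension $m$. For every scheduling signal $p$, there is a word $w$ with $|w|\le m^2+m$ and $\ker O_w\subseteq\ker O_p$.*

*Proof.* Both kernels are preimages of the corresponding kernels for $\Sigma^O$. So we may assume that $\Sigma$ is observable. Let $w_t$ be the prefix of $p$ of length $t$, and put

$$
Z_t=\ker O_{w_t}\cap\ker A_{w_t}.
$$

These subspaces increase with $t$ and lie in $\ker O_p$. Hence $Z_{t+m}=Z_t$ for some $t\in\{0,m,\dots,m^2\}$. Write $w_{t+m}=w_tv$, and put $K=A_{w_t}\ker O_{w_t}$.

We first check that

$$
K\cap\ker O_v\cap\ker A_v=0. \tag{5}
$$

If $x\in\ker O_{w_t}$ and $A_{w_t}x$ lies in this intersection, then $x\in Z_{t+m}=Z_t$, so $A_{w_t}x=0$.

For fixed $K$, condition (5) says that a polynomial matrix in $v$ has full column rank. It therefore holds on a generic subset of $\mathbb P^m$. By Lemma 2, it holds for some homing word $v'$ of length $m$.

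Since $\ker O_{v'}\subseteq\ker A_{v'}$, we get $K\cap\ker O_{v'}=0$. Thus $w=w_tv'$ satisfies $\ker O_w=Z_t\subseteq\ker O_p$. ∎

*Proof of Theorem 4(a).* We may assume that both systems are observable. Put $m=n+\hat n$. Let $\Delta$ be the LPV-SSA of dimension $m$ that runs both systems with common $u,p$ and has output $y-\hat y$.

We first compare the responses from the zero state. By Lemma 2, there is a word $w$ of length $m$ that is homing for $\mathcal B(\hat\Sigma)$. Start $\Sigma$ at zero, apply $w$ with zero input, and continue with any $(u,p)$. Some solution of $\hat\Sigma$ has the same input, scheduling and output on $[0,N)$. By Lemma 1, its state at time $m$ is zero.

As $N\ge2m+1$, it follows that $\mathfrak Y_{\Delta,0}(u,p)$ vanishes at the times $0,\dots,m$, for all $(u,p)$. So $\Delta$ has no feedthrough, and its output matrices annihilate all states reached from zero in at most $m$ steps. The spans of the states reached in $j$ steps obey recursion (3) for $\Delta$, started at the zero space. They increase with $j$ and equal $R(\Delta)$ at $j=m$. Therefore $\mathfrak Y_{\Sigma,0}=\mathfrak Y_{\hat\Sigma,0}$.

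Now fix $p$, and take the word $w$ given by Lemma 3 for $\Delta$. Since $|w|\le N$, for every $x$ there is $\hat x$ with $O_wx=\hat O_w\hat x$. Lemma 3 then gives $O_px=\hat O_p\hat x$. By symmetry, $\operatorname{Im}O_p=\operatorname{Im}\hat O_p$. By (2), the behaviors are equal. ∎

*Proof of Theorem 4(b).* The state of $\Sigma$ consists of $a,b,c\in\mathbb R^k$, $s_1,\dots,s_k\in\mathbb R^2$ and $z\in\mathbb R$. Put $s_{k+1}=0$. The scheduling is $(q,r)\in[0,1]^2$, and the input has no effect. For $1\le i<k$ and $1\le j\le k$, let

$$
\begin{aligned}
\xi a_1&=ra_k+(1-q)b_k+z, & \xi(b_1,c_1)&=qs_1,\\
\xi a_{i+1}&=a_i+qb_i, & \xi(b_{i+1},c_{i+1})&=(b_i,c_i),\\
\xi s_j&=(1-q)s_j+qs_{j+1}, & \xi z&=0,\\
y&=(1-q)(a_k+c_k).
\end{aligned}
$$

Let $\hat\Sigma$ be the restriction to $\{z=0\}$.

Call $q$ *nominal* at time $t$ if $q(t)=1$ when $k$ divides $t$, and $q(t)=0$ otherwise. If $q$ is nominal through time $(j-1)k$, where $1\le j\le k+1$, then $(b_1,c_1)$ equals $s_j(0)$ at time $(j-1)k+1$.

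*The behaviors differ.* Take $q$ nominal before time $k^2+k$, and $q(k^2+k)=0$. Take $r(0)=0$, and $r=1$ afterwards. At time $k^2+k$, every solution has $a_k=z(0)$ and $c_k=0$. So $y(k^2+k)=z(0)$, which is arbitrary for $\Sigma$ and zero for $\hat\Sigma$.

*They agree before time $k^2+k$.* It suffices to find, for each scheduling signal, an initial state with $z=1$ whose output vanishes on this interval. Subtracting a multiple of it then moves any initial state into $\{z=0\}$ without changing that part of the output. In the three cases below, unspecified initial coordinates are zero.

*Case 1: $q(0)<1$.* Take $z=1$ and $b_k=-1/(1-q(0))$. Then $y(0)=0$, and the state at time $1$ is zero.

*Case 2: $q$ is nominal through time $k^2$.* Take $z=1$. Then $b,c,s$ stay zero, and $a_k$ can be nonzero only at multiples of $k$. At those below $k^2+k$ we have $q=1$, so the output vanishes.

*Case 3: the first non-nominal time lies in $((j-1)k,jk]$, with $1\le j\le k$.* Take $z=1$ and $s_j=(\beta,\gamma)$. At time $(j-1)k+1$, the only coordinates that can be nonzero are $a_1=\alpha$, $b_1=\beta$ and $c_1=\gamma$. Here $\alpha$ does not depend on $\beta,\gamma$.

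The output vanishes before time $jk$. At that time, the only coordinates that can be nonzero are

$$
a_k=\alpha+\kappa\beta,\quad b_k=\beta,\quad c_k=\gamma,\qquad\text{where }\ \kappa=\sum_{t=(j-1)k+1}^{jk-1}q(t)\ge0 .
$$

Let $q,r$ now denote the values at time $jk$. If $q<1$, put $\beta=-r\alpha/(r\kappa+1-q)$. If $q=1$, then $\kappa>0$, and we put $\beta=-\alpha/\kappa$. In both cases $ra_k+(1-q)b_k=0$. Put $\gamma=-(\alpha+\kappa\beta)$. Then $y(jk)=0$, and the state at time $jk+1$ is zero. ∎

*Proof of Corollary 2.* If $\hat n<n$, then $(n+\hat n+1)^2\le4n^2$. The first assertion thus follows from Theorem 4(a).

For semialgebraic $\mathbb P$, equality on a fixed horizon is a first-order formula over the reals in the entries of the two systems. Such formulas with rational coefficients are decidable, and a real algebraic point can be computed in any non-empty set that they define [8]. This decides equality of behaviors.

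To minimize, test $\hat n=0,1,\dots,n-1$ in turn, treating the entries of $\hat\Sigma$ as unknowns. The first solution found is a minimal realization. If there is none, $\Sigma$ is minimal. ∎

### E. Hardness: proof of Theorem 5

**Lemma 4.** *Let $\Sigma$ be an observable DT LPV-SSA whose last state coordinate satisfies $\xi z=0$. Suppose that $R(\Sigma)$ is the hyperplane $H=\{z=0\}$, and let $e_z$ be the last unit vector. If $O_pe_z\notin O_pH$ for some $p$, then $\Sigma$ is minimal. Otherwise $\mathcal B(\Sigma)=\mathcal B(\Sigma|_H)$.*

*Proof.* We have $V(\Sigma)=H$, since $V(\Sigma)$ contains $R(\Sigma)$ and all states at positive times lie in $H$. In the first case $\delta(\mathcal B(\Sigma))\ge1$, so $\Sigma$ is minimal by Theorem 2. In the second case the behaviors agree by (2). ∎

*Proof of Theorem 5(a).* The reduction is in the spirit of the hardness of robust nonsingularity [9]. We use the NP-complete problem PARTITION [10]: given positive integers $d_1,\dots,d_k$, decide whether $\sum_i d_i\mathbf p_i=0$ for some $\mathbf p\in\{-1,1\}^k$.

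Let $n_p=k$, and let $f_0,\dots,f_k$ be the unit vectors of $\mathbb R^{k+1}$. Take the state $(\alpha,\beta,\gamma,z)\in\mathbb R^k\times\mathbb R^k\times\mathbb R\times\mathbb R$, with $\xi(\alpha,\beta,\gamma)=u$, $\xi z=0$, and

$$
y=\sum_{i=1}^k\alpha_i(f_i-p_if_0)+\sum_{i=1}^k\beta_i(f_0-p_if_i)+\gamma\sum_{i=1}^kd_if_i+zf_0 .
$$

If this expression vanishes for all scheduling values, the coefficient of $p_i$ gives $\alpha_i=\beta_i=0$, and then $\gamma=z=0$. So the system is observable, and Lemma 4 applies.

Zero-input responses vanish after time zero. Hence the system is minimal exactly when, for some $\mathbf p\in\mathbb P$, the vector $f_0$ is outside the span of the other $2k+1$ columns of $C(\mathbf p)$. Equivalently, some vector $(1,\eta_1,\dots,\eta_k)$ is orthogonal to these columns:

$$
\eta_i=\mathbf p_i,\qquad \mathbf p_i\eta_i=1\quad(1\le i\le k),\qquad \sum_id_i\eta_i=0 .
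$$

These equations are solvable exactly when the PARTITION instance is. ∎

*Proof of Theorem 5(b).* By [11], Post's correspondence problem is undecidable for five pairs. That is, given five pairs $(g_j,h_j)$ of strings over $\{1,2\}$, it is undecidable whether $g_{j_0}\cdots g_{j_l}=h_{j_0}\cdots h_{j_l}$ for some $l\ge0$ and some indices.

We use Paterson's matrix encoding [12]. Let $[g]$ be the integer with base-three digits $g$. The map $g\mapsto[g]$ is injective, because no digit is zero. For $x\in\mathbb R^3$, put

$$
M_jx=\big(3^{|g_j|}x_1+[g_j]x_3,\ \ 3^{|h_j|}x_2+[h_j]x_3,\ \ x_3\big)^\top .
$$

Any assignment of integer matrices to the ten points of $\mathbb P$ is affine with integer coefficients. So we may specify ten modes freely. Fix $j_0$, and take the state $(x,\zeta,z)\in\mathbb R^3\times\mathbb R\times\mathbb R$ and the input $u\in\mathbb R^4$. In every mode $\xi z=0$, and the remaining equations are as follows.

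| Mode | $\xi(x,\zeta)$ | $y$ |
|---|---|---|
| start | $(x_3M_{j_0}(0,0,1)^\top,\ z)+u$ | $0$ |
| $j=1,\dots,5$ | $(M_jx,\ \zeta)+u$ | $0$ |
| read $i$, for $i=1,2,3$ | $u$ | $x_i$ |
| test | $u$ | $x_1-x_2+\zeta$ |

The read and test modes reveal $x$ and $\zeta$. The word "start, test" then reveals $z$. So the system is observable, and Lemma 4 applies.

A zero-input response can be nonzero only at the first occurrence of a read or test mode. It depends on $z(0)$ only if $p$ begins with "start, $j_1,\dots,j_l$, test" for some $l\ge0$. In that case its value is

$$
\big([g_{j_0}\cdots g_{j_l}]-[h_{j_0}\cdots h_{j_l}]\big)\,x_3(0)+z(0).
$$

Thus $O_pe_z\notin O_pH$ for some $p$ exactly when the correspondence problem has a solution beginning with $j_0$. By Lemma 4, this is equivalent to minimality of $\Sigma$, and also to $\mathcal B(\Sigma)\ne\mathcal B(\Sigma|_H)$. An algorithm for either question, applied for $j_0=1,\dots,5$, would decide the correspondence problem. ∎

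## V. Conclusions

The minimality theorem of [1] needs no regularity assumption in CT. In DT, for scheduling sets with non-empty interior, observability and span-trimness characterize the minimal realizations of all behaviors on $\mathbb Z$ and of all recurrent behaviors on $\mathbb N$. For the other behaviors over such sets, uniqueness can fail, but minimality is still determined on a quadratic horizon. The best constant in this horizon and the exact complexity of minimization over cubes remain open.
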